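# Exact statistics of the wave intensity inside a thick disordered waveguide

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability law of the entire intensity profile that a plane wave sets up inside a disordered waveguide is determined for the isotropic (DMPK) model without absorption. The result holds in the thick-waveguide limit, at any ratio of length to localization length. If time-reversal symmetry is broken, the profile is a ratio of exponential functionals of one Brownian path, taken with an explicit weight. If the symmetry is present, a Brownian loop in the hyperbolic plane enters as well. For broken time-reversal symmetry, closed formulas follow for all intensity correlators, for the position-dependent diffusion coefficient, and for the mean profile of a transmission eigenchannel.

PACS numbers: 42.25.Dd, 72.15.Rn, 02.50.Ey

---

In 1969 Gazaryan [1] calculated the mean intensity at every depth of a disordered single-mode waveguide. That problem is tractable because the outgoing wave is known up to a factor, so the field can be integrated backwards from the exit. With $N$ modes the outgoing wave is a vector that depends on all the scatterers, and a true boundary-value problem has to be solved. Let $u\in[0,t]$ be the distance from the exit, and let $a(u),b(u)\in\mathbb C^N$ be the amplitudes moving towards and away from the exit. Plane-wave illumination means that $a(t)$ is a fixed unit vector and $b(0)=0$. The quantities of interest are
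$$\mathcal T=N|a(0)|^2,\qquad I(u)=\tfrac12\left(|a|^2+|b|^2\right),\qquad I_\times(u)=a^{T}b. \tag{1}$$
Here $\mathcal T/N$ is the transmittance and $I$ is the intensity in a cross-section. The amplitude $I_\times$ matters only in the presence of time-reversal symmetry, when $|I_\times|/I$ measures how close the field is to a standing wave.

Most exact results for many modes concern the exit. The distribution of $\mathcal T$ was first obtained in the diffusive regime [2], where the length $L$ is small compared to the localization length $\xi\simeq Nl$ (with $l$ the mean free path). Van Langen, Brouwer, and Beenakker [3], building on work of Rejaei [4], extended it to all $L/\xi$ for broken time-reversal symmetry. Recent rigorous results on the transmission eigenvalues are in Ref. [5].

Much less is known about the interior, although it is now accessible to experiment [6]. Its fluctuations have been treated for $L\ll\xi$, by a Langevin equation [7] and by a saddle-point approximation [8]. For $L\gtrsim\xi$ even the mean has been debated. Van Tiggelen, Lagendijk, and Wiersma [9] described it by a self-consistent, position-dependent diffusion coefficient. Tian, Cheung, and Zhang [10] found that this fails in localized samples, and proposed instead a scaling law extrapolated from perturbation theory. To our knowledge an exact comparison has been possible only for a single mode [11].

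In this paper we find the joint law of $\mathcal T$ and of the whole function $I(u)$, for $N\to\infty$ at arbitrary $L/\xi$, with and without time-reversal symmetry (Theorem 1). The distribution of Ref. [3] is one marginal of this law. For broken time-reversal symmetry we evaluate all joint moments (Theorem 2). They show that the exponent predicted in Ref. [10] is correct, but that the scaling law is not exact. Throughout we use the isotropic model of Dorokhov, Mello, Pereyra, and Kumar (DMPK) [12] and neglect absorption.

Wavefront shaping raises a companion question, on the profile of a transmission eigenchannel [13]. Gaspard and Goetschy [14] recently obtained the mean profile in diffusive media and left the localized regime open. We close by calculating it at all lengths, again for broken time-reversal symmetry (Theorem 3).

Let $\beta=1$ in the presence and $\beta=2$ in the absence of time-reversal symmetry, and put $\theta=2/\beta$, $N'=N+\theta-1$. Lengths are measured in units of $N'l$, so that $t=L/N'l$ stays fixed as $N\to\infty$. The transfer matrix solves the Stratonovich equation
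$$d\mathcal M=\begin{pmatrix}0&d\Omega\\ d\Omega^\dagger&0\end{pmatrix}\circ\mathcal M,\qquad d\Omega_{ij}\,d\bar\Omega_{kl}=\left[\delta_{ik}\delta_{jl}+(\theta-1)\delta_{il}\delta_{jk}\right]du, \tag{2}$$
with $\mathcal M(0)=1$. The $N\times N$ matrix $\Omega$ consists of circular complex Brownian motions and is symmetric if $\beta=1$.

We write $\binom AB$ for the left $N$ columns of $\mathcal M$ and set $\Lambda=B^\dagger B$. Flux conservation reads $\mathcal M^\dagger\Sigma\mathcal M=\Sigma={\rm diag}(1,-1)$, so $A^\dagger A=1+\Lambda$. For $\beta=1$ the right columns are $\binom{\bar B}{\bar A}$ and $A^TB$ is symmetric. The wave with incident vector $e$ is $a=Av$, $b=Bv$, where $v=A(t)^{-1}e$. The transmission eigenvalues $\tau_j$ are the eigenvalues of $[1+\Lambda(t)]^{-1}$. Brackets $\langle\cdots\rangle$ denote the disorder average.

The limit is built from a standard Brownian motion $\eta$:
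$$X_u=u+\sqrt2\,\eta_u,\qquad Y_u=\int_0^u e^{-X_{u'}}du',\qquad Z_u=e^{X_u}Y_u,\qquad w_u=1/Z_u . \tag{3}$$
We also need the Lorentz product $U\cdot V=U_0V_0-U_1V_1-U_2V_2$ and the hyperbolic plane $\mathbb H=\{U:U\cdot U=1,\ U_0>0\}$. Its origin is $o=(1,0,0)$, and $\mathcal K_t$ is the kernel of $e^{t\Delta_{\mathbb H}}$.

For $\beta=2$ put $\vec I=Io$ and $\gamma_u\equiv o$. For vectors $F=(p,q)$ define
$$S_o=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad M_n=\begin{pmatrix}-n^2&n\\ n&-n^2\end{pmatrix},\quad F^*=(1,0),\quad \ell_n(F)=2np. \tag{4}$$
For $\beta=1$ put $\vec I=(I,{\rm Re}\,I_\times,{\rm Im}\,I_\times)$. Let $\gamma$ be the Brownian bridge of $\mathcal K$ from $o$ to $o$ in time $t$, independent of $\eta$. With $\omega_n=\sqrt{(n-1)(n+2)}$, define for vectors $F=(V,r,s)\in\mathbb R^3\times\mathbb R\times\mathbb R$
$$\begin{aligned}&S_UF=(rU,\;U\cdot V,\;0),\qquad M_nF=-n(n+1)F+(0,\;2\omega_ns-4r,\;2\omega_nr+2s),\\ &F^*=(o,1,0),\qquad \ell_n(F)=n(n+1)(2n+1)(r+V_0).\end{aligned} \tag{5}$$
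In both cases let $F_n$, $n=1,2,\ldots$, solve the linear ordinary differential equation
$$\frac{dF_n}{du}=\left(M_n+\theta w_uS_{\gamma_u}\right)F_n,\qquad \lim_{u\downarrow0}u^{-\theta}F_n(u)=F^*. \tag{6}$$
The weight of a path is
$$W=\sum_{n\ge1}\ell_n(F_n(t))\quad(\beta=2),\qquad W=2\pi\mathcal K_t(o,o)\,Z_t\sum_{n\ge1}\ell_n(F_n(t))\quad(\beta=1). \tag{7}$$

**Theorem 1.** *Fix $t>0$ and $\beta\in\{1,2\}$ in the model (2). Equation (6) has almost surely a unique solution, the series (7) converges absolutely in $L^1$, and $W\ge0$, ${\rm E}W=1$. For every bounded functional $\Phi$ that is continuous in the uniform norm,*
$$\lim_{N\to\infty}\big\langle\Phi(\mathcal T,\vec I\,)\big\rangle={\rm E}\left[W\,\Phi\!\left(\frac1{Z_t},\ \Big(\frac{Z_u\gamma_u}{Z_t}\Big)_{0\le u\le t}\right)\right]. \tag{8}$$
*For $\beta=2$ all joint moments of $\mathcal T$ and $I$ converge as well.*

The ratio $Z$ of intensity to current obeys $dZ=(1+2Z)du+\sqrt2Z\,d\eta$. For $\beta=2$ this is Fick's law with multiplicative noise, as in the Langevin approach [7], and $W$ is the factor that makes that approach exact.

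The theorem also bears on a question of Ref. [3]: whether it is an accident that the transmitted intensity has the same tail as the local intensity in a closed wire [15]. The envelope of an eigenfunction of the closed wire is a normalized exponential of a reweighted Brownian path [16]. Its value at the end of the wire therefore has the form $1/Z_t$, just like $\mathcal T$. Only the weights differ.

The proof takes four steps. We assume $N\ge3$.

*The first step* trades the fixed incoming wave for a fixed outgoing one. The vector $G=2N\vec I/\mathcal T$ does not depend on the normalization of $v$, and
$$\mathcal T=\frac{2N}{1+G_0(t)},\qquad \vec I(u)=\frac{G(u)}{1+G_0(t)}. \tag{9}$$
The law of the model is invariant under $(A,B)\to(UAU^\dagger,\bar UBU^\dagger)$ with $U$ unitary. We may therefore average $e$ over the unit sphere. The map $v\mapsto Av/|Av|$ of this sphere has Jacobian $|\det A|^2|Av|^{-2N}$. After changing variables, we use the invariance once more to fix $v=(1,0,\ldots,0)$. The result is
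$$\langle\Phi(G)\rangle={\rm E}_{\mathbb P}\Big[\Phi(G)\Big(\frac2{1+G_0(t)}\Big)^N\det(1+\Lambda(t))\Big], \tag{10}$$
where $\mathbb P$ is the law of (2). On the right, and from now on, $G$ belongs to this fixed $v$. The formula remains true if $\Phi$ also depends on the $\tau_j$.

The new process $G$ is Markovian. Indeed, $\mathcal P=\mathcal M^\dagger\mathcal M$ has drift $2N'\mathcal P$, and
$$d\,{\rm tr}(H\mathcal P)\;d\,{\rm tr}(H'\mathcal P)=2\theta\,{\rm tr}\left(H\mathcal PH'\mathcal P-H\Sigma H'\Sigma\right)du. \tag{11}$$
For $\beta=1$ this requires $H$ and $H'$ to be reciprocal, meaning $H=\Sigma_xH^T\Sigma_x$ with $\Sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The matrix $\mathcal P$ is reciprocal, and inversion preserves the property.

By the *corner* of a matrix we mean its restriction to the index $1$ if $\beta=2$, and to the indices $1,N+1$ if $\beta=1$. In the latter case we identify a vector $U$ with the matrix $\left(\begin{smallmatrix}U_0&U_1-iU_2\\U_1+iU_2&U_0\end{smallmatrix}\right)$. Then $\Sigma U\Sigma={\rm adj}\,U$ and $U\cdot V=\frac12{\rm tr}(U\,{\rm adj}\,V)$.

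In both cases $G$ is the corner of $\mathcal P$. Write $G=\nu\gamma$ with $\gamma\in\mathbb H$ and $\nu=1+2\lambda$. The Cauchy–Schwarz inequality gives $\nu\ge1$. By Eq. (11), $(d\nu)^2=2(\nu^2-1)du$, and for $\beta=1$
$$[d(U\cdot G)]^2=\left[4(U\cdot G)^2-2(\nu^2+1)\,U\cdot U\right]du.$$
The generator $\mathcal L$ of (2) therefore acts on functions of $G$ as
$$\mathcal L=(\nu^2-1)\partial_\nu^2+2N\nu\,\partial_\nu+(\theta-1)\left[(1+\nu^{-2})\Delta_{\mathbb H}-2\nu^{-1}\partial_\nu\right]. \tag{12}$$
By Feller's test $\nu>1$ for all $u>0$.

*The second step* deals with the determinant in Eq. (10), which involves all $N$ modes. That characteristic polynomials obey closed equations under the DMPK evolution is known from Refs. [4,17]. We need a system that remains closed when the path of $G$ is prescribed.

Let $\zeta=e^{i\vartheta}$ and $c=\cos\vartheta=2z-1$. In this step a prime on a function denotes $d/dc$. Put $g=(z+\Lambda)^{-1}$ and
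$$\chi=\det(z+\Lambda),\quad \chi_1=\chi g_{11},\quad g_+=[(1+\Lambda)g]_{11},\quad g_-=[\Lambda g]_{11},\quad f_\pm=\chi g_\pm .$$
Thus $f_+=\chi+(1-z)\chi_1$ and $f_-=\chi-z\chi_1$. For $\beta=1$ we also put $g_\times=[A^TBg]_{11}$, $g_2=z(1-z)g_{11}^2+|g_\times|^2$, and
$$\begin{aligned}&f=\tfrac12\chi(1-g_2),&&V=\tfrac12\chi\,(1+g_2,\;2\,{\rm Re}\,g_\times,\;2\,{\rm Im}\,g_\times),\\&r=cf+\tfrac12(1-c^2)\chi_1,&&\sigma=f-\tfrac12c\chi_1 .\end{aligned} \tag{13}$$
From the Legendre polynomials $P_n(c)$ we form the Jacobi polynomials $Q_n^\pm=(P_n\pm P_{n-1})/(c\pm1)$ and $Q_n=P_n'/P_n'(1)$. We then define
$$\begin{aligned}\mathcal F_n&=N\int_0^1\big(zf_+Q_n^+,\;(1-z)f_-Q_n^-\big)\,dz&&(\beta=2),\\ \mathcal F_n&=2N^2\int_0^1\big(VQ_n,\;rQ_n,\;\sigma(1-c^2)Q_n'/\omega_n\big)\,z(1-z)\,dz&&(\beta=1).\end{aligned} \tag{14}$$
For $\beta=1$ the last component of $\mathcal F_1$ is zero by convention.

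Let $|F|_\gamma$ be the Euclidean length of $F$, with $V$ expressed in an orthonormal Lorentz frame $(\gamma,e_1,e_2)$. Let $\mathcal A$ be the first component of $\mathcal F_1$ in this frame, which is $p$ for $\beta=2$ and $\gamma\cdot V$ for $\beta=1$. Finally, set $\mathcal L_0=\mathcal L-N'(N'+1)$.

**Lemma.** *The vectors $\mathcal F_n$ vanish for $n>N+2$ and have the following properties, with $C$ an absolute constant and $U=o$ if $\beta=2$.*

(a) $d(U\cdot G)\,d\mathcal F_n=2\theta\,(U\cdot G-S_U)\mathcal F_n\,du$.

(b) $\mathcal L_0\mathcal F_n=M_n\mathcal F_n$.

(c) $\det(1+\Lambda)=\theta^{-1}N^{-\theta}\sum_n\ell_n(\mathcal F_n)$. *At $u=0$, $\mathcal F_n$ is a multiple of $F^*$ and tends to $F^*$ as $N\to\infty$.*

(d) $|\mathcal F_n|_\gamma\le Cn\mathcal A$ *and* $|(1-S_\gamma)\mathcal F_n|_\gamma\le Cn\mathcal A\sqrt{\lambda/(1+\lambda)}$. *For $\beta=1$ the $r$-component of $\mathcal F_1$ is at most $\mathcal A$.*

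*Proof.* Since $\mathcal P^{-1}=\Sigma\mathcal P\Sigma$, the product $(\mathcal P+\zeta)(\mathcal P^{-1}+\zeta)$ is block diagonal, with upper block $4\zeta(z+\Lambda)$. The eigenvalues of $\mathcal P$ come in inverse pairs, so $\det(\mathcal P+\zeta)=(4\zeta)^N\chi$. It also follows that the corner of $2\zeta(\mathcal P+\zeta)^{-1}$ has diagonal entries $1+\frac i2g_{11}\sin\vartheta$. For $\beta=1$ its entries below and above the diagonal are $-g_\times$ and $-\bar g_\times$.

Now replace $\zeta$, in the corner only, by a number $\Xi$ ($\beta=2$) or a complex vector $\Xi$ ($\beta=1$). Set $\Pi(\Xi)=(4\zeta)^{-N}\det(\mathcal P+\Xi\oplus\zeta)$. Expanding about $\Xi=\zeta$ with the entries just found, we get
$$\begin{aligned}4\zeta\Pi&=(1+\zeta)(1+\Xi)f_+-(1-\zeta)(1-\Xi)f_-&&(\beta=2),\\ \zeta\Pi&=V\cdot\Xi+\tfrac12r(1+\det\Xi)+\tfrac i2\sigma\sin\vartheta\,(1-\det\Xi)&&(\beta=1).\end{aligned} \tag{15}$$
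Let $R$ be the corner of $\Pi\,(\mathcal P+\Xi\oplus\zeta)^{-1}$, which is the gradient of $\Pi$ with respect to $\Xi$. Equation (11) gives
$$dG\,d\Pi=2\theta\left[(G-\Xi)\Pi+\Xi R\,\Xi-\Sigma R\Sigma\right]du. \tag{16}$$
For $\beta=2$ this says $d\nu\,df_\pm=2(\nu\mp1)f_\pm\,du$. For $\beta=1$ we use $\Xi({\rm adj}\,V)\Xi=2(V\cdot\Xi)\Xi-V\det\Xi$ and find
$$dG\,d(\zeta\Pi)=4\left[G\,\zeta\Pi-r\,\Xi-\tfrac12V(1+\det\Xi)\right]du.$$
Comparison of coefficients proves (a).

Turning to (b), we note that $\Lambda$ has drift $N'(1+2\Lambda)$ and that
$$d\Lambda_{ij}\,d\Lambda_{kl}=\left[\Lambda_{il}(1+\Lambda)_{kj}+(1+\Lambda)_{il}\Lambda_{kj}+2(\theta-1)\overline{(A^TB)}_{ik}(A^TB)_{jl}\right]du.$$
The last term is symmetric in $i,k$, so it drops out of Itô's formula for a determinant. Hence
$$\mathcal L\chi/\chi=N'\,{\rm tr}\,g(1+2\Lambda)+{\rm tr}\,g\Lambda g(1+\Lambda)-{\rm tr}(g\Lambda)\,{\rm tr}\,g(1+\Lambda).$$
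The same holds for the minor $\chi_1$, with the first row and column of $\Lambda$ deleted. We insert $g\Lambda=1-zg$, ${\rm tr}\,g=\partial_z\chi/\chi$, and $({\rm tr}\,g)^2-{\rm tr}\,g^2=\partial_z^2\chi/\chi$, and obtain
$$\mathcal L_0\chi=\Delta_\theta\chi,\qquad \mathcal L_0\chi_1=\Delta_{\theta+1}\chi_1,\qquad \Delta_j=(1-c^2)\partial_c^2-2jc\,\partial_c-j(j-1). \tag{17}$$

For $\beta=2$ this can be written as $\mathcal L_0f_\pm=\partial_\mp(f_\mp-\partial_\pm f_\pm)$, where $\partial_\pm f=[(c\pm1)f]'$. The $Q_n^\pm$ are orthogonal for the measure $\frac12(1\pm c)dz$, with squared norm $1/2n$. Since $\partial_\pm Q_n^\pm=nQ_n^\mp$, (b) follows.

For $\beta=1$ and $U\in\mathbb H$, Eq. (15) gives $f+U\cdot V=\Pi(\zeta U)$. This is the function $\chi$ of the transfer matrix $\mathcal M(U^{-1/2}\oplus1)$. Since $\mathcal L$ commutes with right multiplication, $f$ and $V$ obey the same equation as $\chi$, and they are polynomials in $c$ of degree at most $N$. Together with Eqs. (13) and (17) this yields
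$$\mathcal L_0V=\Delta_2V,\qquad \mathcal L_0r=(\Delta_2-4)r-2(1-c^2)\sigma'+8c\sigma,\qquad \mathcal L_0\sigma=(\Delta_3+2)\sigma+2r'. \tag{18}$$
One has $\Delta_2Q_n=-n(n+1)Q_n$ and $\Delta_3Q_n'=-n(n+1)Q_n'$, so integration by parts gives (b). For either $\beta$ the degrees of the polynomials show that $\mathcal F_n=0$ if $n>N+2$.

For (c), observe that at $z=1$ the determinant $\chi$ equals $f_+$, and for $\beta=1$ also $r+V_0$. Expand in the orthogonal polynomials, using $\int_0^1Q_n^2\,z(1-z)\,dz=[n(n+1)(2n+1)]^{-1}$. The statement about $u=0$ follows from the initial values $(f_+,f_-)=z^{N-1}(1,0)$ and $(V,r,\sigma)=\frac12z^{N-1}(o,1,0)$.

It remains to prove (d). By Eq. (15), right multiplication of $\mathcal M$ by $\gamma^{-1/2}\oplus1$ applies one and the same Lorentz transformation to $G$ and $V$, and leaves $r,\sigma$ unchanged. We may thus assume $\gamma=o$ and $\lambda=\Lambda_{11}$. Jensen's inequality $g_{11}\ge1/(z+\lambda)$ gives
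$$0\le f_-\le f_+\lambda/(1+\lambda),\qquad 0<z<1.$$
The polynomial $f_+$ has non-negative coefficients in $z$, so it is non-decreasing and $\int(1-z)f_+dz\le\int zf_+dz$. As $|Q_n^\pm|\le n$, this settles $\beta=2$.

For $\beta=1$ the polar decomposition $A=U_1\sqrt{1+\hat\lambda}\,U_2$, $B=\bar U_1\sqrt{\hat\lambda}\,U_2$ (with $\hat\lambda$ diagonal and $U_1,U_2$ unitary) shows that $|g_\times|^2\le g_+g_-$. Using $zg_++(1-z)g_-=1$ and $g_-\le1\le g_+$, we find
$$\tfrac12zf_+\le V_0=\tfrac12\chi\left[zg_+^2+(1-z)g_-^2+|g_\times|^2\right]\le f_+,$$
$$0\le V_0-r=\chi\left[(1-z)g_-^2+z|g_\times|^2\right]\le f_-,\qquad V\cdot V=r^2+\sigma^2\sin^2\vartheta .$$
The vector $(V,r,\sigma\sin\vartheta)$ thus has length $\sqrt2V_0$. Its image under $1-S_o$ has squared length at most $6V_0(V_0-r)\le6f_+^2\lambda/(1+\lambda)$. Moreover $|Q_n|\le1$, and $|Q_n'\sin\vartheta|\le\omega_n$ by Bernstein's inequality. Finally, the monotonicity of $f_+$ gives $\int f_+\le2\int zf_+\le4\int V_0$ for the measure $z(1-z)dz$. This proves (d). ∎

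*The third step* removes the exponential growth in $N$ and averages over everything except $G$. Define
$$h=\nu^{1-\theta}(1+\lambda)^{\theta-N},\qquad h_1=\frac h{(1+\lambda)^\theta},\qquad w_N=-2\partial_\nu\ln h_1=\frac N{1+\lambda}+\frac{2(\theta-1)}\nu .$$
Substitution into Eq. (12) gives
$$\mathcal Lh=-N(N-1)h,\qquad \mathcal Lh_1=\left[\theta\nu w_N-N'(N'+1)\right]h_1.$$
Since $h$ is bounded, $d\mathbb Q=e^{N(N-1)t}h(\nu_t)\,d\mathbb P$ defines a probability measure. Under $\mathbb Q$ there are independent Brownian motions $\eta^0,\eta^1,\eta^2$ such that
$$\begin{aligned}&d\lambda=(N+1-\theta+2\lambda)\,du+\sqrt{2\lambda(1+\lambda)}\,d\eta^0,\\&d\gamma=\sqrt{2+2\nu^{-2}}\sum_{i=1,2}e_i\circ d\eta^i,\qquad de_i=\sqrt{2+2\nu^{-2}}\;\gamma\circ d\eta^i .\end{aligned} \tag{19}$$
Here the frame $e_1,e_2$ is parallel transported along $\gamma$. For $\beta=2$ the second line and $\eta^1,\eta^2$ are absent. By pathwise uniqueness $G$ is a functional of the $\eta^i$.

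Let $\tilde{\mathcal F}_n=e^{-N(N-1)u}(1+\lambda)^{-\theta}\mathcal F_n$. Its drift under $\mathbb Q$ is $e^{-N(N-1)u}h^{-1}\mathcal L(h_1\mathcal F_n)$. By (a), (b), and the formula for $\mathcal Lh_1$, all scalar terms cancel, leaving $(M_n+\theta w_NS_\gamma)\tilde{\mathcal F}_n$. Property (a) also gives $d\eta^i\,d\tilde{\mathcal F}_n=\mathcal N_i\tilde{\mathcal F}_n\,du$, with
$$\mathcal N_0=\frac{2\theta(1-S_\gamma)}{\sqrt{2(\nu^2-1)}},\qquad \mathcal N_i=\frac{4S_{e_i}}{\sqrt{2(\nu^2+1)}}\quad(i=1,2).$$

Let $\hat{\mathcal F}_n$ be the conditional mean of $\tilde{\mathcal F}_n$ given the $\eta^i$. By (c), Eq. (10) becomes
$$\langle\Phi\rangle={\rm E}_{\mathbb Q}\Big[\Phi\sum_n\ell_n(\hat{\mathcal F}_n(t))\times\begin{cases}1/N&(\beta=2)\\[2pt] \dfrac{2\pi(1+\lambda_t)}{N^2(N-1)}\,\delta_N(\gamma_t)&(\beta=1)\end{cases}\ \Big]. \tag{20}$$
Here $\delta_N(U)$ is the probability density on $\mathbb H$ proportional to $(1+\nu_tU_0)^{-N}$. It concentrates at $o$ as $N\to\infty$.

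We now use a standard fact of filtering theory [18]. Suppose that a continuous square-integrable semimartingale has drift $a\,du$ and covariations $b^i\,du$ with Brownian motions $\eta^i$ of its filtration. Then its conditional mean given the $\eta^i$ is adapted to them and has differential $\hat a\,du+\sum_i\hat b^i\,d\eta^i$. Integrability holds here, because $\mathcal M$ has all moments and $d\mathbb Q/d\mathbb P$ is bounded. Therefore
$$d\hat{\mathcal F}_n=(M_n+\theta w_NS_\gamma)\hat{\mathcal F}_n\,du+\sum_i\mathcal N_i\hat{\mathcal F}_n\,d\eta^i. \tag{21}$$
Equations (19)–(21) are exact at finite $N$.

*The fourth step* is the limit $N\to\infty$. We drive all $N$ by the same $\eta^i$ and take $\eta=\eta^0$ in Eq. (3). Constants may now depend on $t$, but not on $N$ or $n$. We write $\|\cdot\|_\alpha$ for the norm of $L^\alpha(\mathbb Q)$, $\alpha<\infty$.

With $X^N_u=u+\int_0^u\sqrt{2\lambda/(1+\lambda)}\,d\eta^0$, Itô's formula gives
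$$(1+\lambda_u)\,e^{-X^N_u}=\exp\int_0^u\frac{N-\theta}{1+\lambda}\,du'=1+(N-\theta)\int_0^ue^{-X^N}du'. \tag{22}$$
Since $(dX^N)^2\le2\,du$, the variable $\exp(\max|X^N|)$ is bounded in every $L^\alpha$. The same then holds for the maxima of $(1+\lambda_u)/(1+Nu)$, of its reciprocal, and of $uw_N$. It follows that, in probability and uniformly in $u$,
$$X^N\to X,\qquad (1+\lambda)/N\to Z,\qquad N^{-1}\exp\int_0^uw_N\,du'\to Y_u,$$
with bounds in every $L^\alpha$. Likewise $w_N\to w$, uniformly away from $u=0$. For $\beta=1$ the frame obeys a linear equation with bounded coefficients. Hence $\gamma$ tends to a free Brownian motion on $\mathbb H$, it has bounded moments, and $\|\gamma_u-o\|_\alpha\le C_\alpha\sqrt u$.

We next bound $\bar F_n=\exp(-\theta\int_0^uw_N\,du')\,\hat{\mathcal F}_n$. Let $\bar{\mathcal A}$ be the first component of $\bar F_1$ in the moving frame. The inequalities (d) survive the conditioning, so
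$$|\bar F_n|_\gamma\le Cn\bar{\mathcal A},\qquad |\mathcal N_i\bar F_n|_\gamma\le Cn\bar{\mathcal A}/\nu .$$
Write Eq. (21) for $\bar F_n$ in the moving frame. Because $M_n$ acts on $V$ as a scalar, the drift matrix is $M_n+\theta w_N(S_o-1)+O(1)$. The coefficient of $d\eta^0$ is $\mathcal N_0$, and those of $d\eta^1,d\eta^2$ are $O(1)$. In the equation for $\bar{\mathcal A}$ the term with $w_N$ is non-positive by (d), and all other coefficients are bounded by $C\bar{\mathcal A}$. Thus $\|\bar{\mathcal A}\|_\alpha\le C_\alpha$ on $[0,t]$.

The matrices $M_n$ and $S_o$ are symmetric, with $M_n\le-n(n-1)$ and $S_o\le1$. As long as $\nu\ge2$ the matrix $\mathcal N_0$ is bounded too. Apply Itô's formula to $|\bar F_n|_\gamma^\alpha$, starting at $u=t/4$. On the event that $\nu$ has stayed above $2$, the $L^\alpha$ norm decays by a factor $C_\alpha e^{-n(n-1)(u-t/4)}$. By Eq. (22) the complementary event has a probability smaller than any power of $1/N$. On that event we use the bounds by $Cn\bar{\mathcal A}$ and $n\le N+2$. We conclude that for every $\alpha$ and $j$
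$$\|\bar F_n(u)\|_\alpha+\sum_i\|\mathcal N_i\bar F_n(u)\|_\alpha\le C_{\alpha,j}\,n^{-j},\qquad t/2\le u\le t. \tag{23}$$
The choice of frame is immaterial here, since $\gamma$ has bounded moments.

Now fix $n$ and return to the fixed frame. Variation of constants gives
$$\bar F_n(u)=\bar F_n(0)+\int_0^u\exp\Big[\theta(S_o-1)\int_{u'}^uw_N\Big]\Big\{\big[M_n+\theta w_N(S_\gamma-S_o)\big]\bar F_n\,du'+d\mathcal R\Big\}, \tag{24}$$
with $d\mathcal R=\sum_i\mathcal N_i\bar F_n\,d\eta^i$. The martingale $\mathcal R$ tends to zero in $L^2$, because of the factor $1/\nu$ in the bound on $\mathcal N_i\bar F_n$. In an eigenbasis of $S_o$ the exponential is monotone in $u'$, with values in $[0,1]$. Integration by parts therefore bounds the last term by $C\max|\mathcal R|$.

The matrix $M_n+\theta w_N(S_\gamma-S_o)$ has $L^2$ norm $O(u'^{-1/2})$ and converges in probability for each $u'$. So it converges in $L^1(0,t)$, in probability. By Gronwall's inequality $\bar F_n$ converges uniformly, in probability, to the unique bounded solution of
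$$\bar F(u)=F^*+\int_0^u(Y_u/Y_{u'})^{\theta(S_o-1)}\big[M_n+\theta w(S_\gamma-S_o)\big]\bar F\,du' .$$
Since $Y_u/u\to1$ as $u\downarrow0$, this equation is equivalent to Eq. (6) for $F_n=Y^\theta\bar F$. Existence and uniqueness carry over to the bridge, whose law on $[0,t/2]$ is absolutely continuous with respect to that of the free motion.

For $\beta=2$, Theorem 1 now follows from Eqs. (9), (20), and (23). The moments converge because $\mathcal T$ and $I$ are bounded in every $L^\alpha(\mathbb Q)$.

For $\beta=1$ we must still show that $\delta_N$ closes the path $\gamma$ into a loop. Let $\Phi$ be a bounded Lipschitz functional of $((1+\lambda)/N,\gamma)$, and write Eq. (20) as ${\rm E}_{\mathbb Q}[\delta_N(\gamma_t)J_t]$. Define $J_u$ by replacing $\bar F_n(t)$ with $\bar F_n(u)$ and stopping $\gamma$ at $u$ inside $\Phi$, while leaving all functionals of $\lambda$ unchanged. By Eqs. (21) and (23),
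$$\|J_u-J_{u'}\|_4\le C|u-u'|^{1/2},\qquad u,u'\in[t/2,t].$$

Condition on all of $\eta^0$ and on $\gamma$ up to time $t-\epsilon$. Then $\gamma_t$ is distributed according to a heat kernel at a time between $\epsilon$ and $2\epsilon$. Since $\mathcal K_\epsilon\le1/4\pi\epsilon$, the conditional mean of $\delta_N(\gamma_t)$ is at most $1/4\pi\epsilon$. Its expectation is at most $1/4\pi t$, so its $L^{4/3}$ norm is at most $C\epsilon^{-1/4}$. Hölder's inequality gives ${\rm E}_{\mathbb Q}[\delta_N|J_{t-\epsilon}-J_{t-2\epsilon}|]\le C\epsilon^{1/4}$. Summing over dyadic scales, we obtain
$${\rm E}_{\mathbb Q}\big[\delta_N(\gamma_t)\,|J_t-J_{t-\epsilon}|\big]\le C\epsilon^{1/4}.$$

At fixed $\epsilon$ the conditional mean of $\delta_N(\gamma_t)$ tends to $\mathcal K_\epsilon(\gamma_{t-\epsilon},o)$. This is $\mathcal K_t(o,o)$ times the density of the bridge with respect to the free motion on $[0,t-\epsilon]$. By Fatou's lemma the bounds on $J_u$ and its increments persist in the limit, for each $n$ separately and with a factor $n^{-2}$. The same dyadic sum then shows that under the bridge measure the series (7) converges absolutely in $L^1$, and that the limit $\epsilon\to0$ may be taken.

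Hence $((1+\lambda)/N,\gamma)$ converges in law to $(Z,\gamma)$ weighted by $W$, and Eq. (8) follows from Eq. (9). Taking $\Phi\ge0$ and $\Phi=1$ shows that $W\ge0$ and ${\rm E}W=1$. This completes the proof of Theorem 1. ∎

From here on $\beta=2$, and brackets include the limit $N\to\infty$. The remaining average over $\eta$ can then be carried out. For an integer $m\ne0$ and complex $\mu$ put
$$\mathcal E=(m-\tfrac12)^2-\mu^2,\qquad \kappa_\pm=\frac{\mu\pm(m-\frac12)}{4\mu\,(m+\frac12\pm\mu)}.$$
On functions of $(m,\mu)$ we let $\mathcal E$ act by multiplication, and we define the difference operator
$$(\mathsf Z\Psi)(m,\mu)=\kappa_+\Psi(m,\mu+1)+\kappa_-\Psi(m,\mu-1)-(\kappa_++\kappa_-)\Psi(-m,\mu). \tag{25}$$

**Theorem 2.** *Let $\beta=2$, let $0<u_1\le\cdots\le u_r<t$, and let $j\ge\max(r,1)$ be an integer. In the limit $N\to\infty$,*
$$\Big\langle\mathcal T^{\,j-r}\prod_{i=1}^rI(u_i)\Big\rangle=\sum_{m\ne0}|m|(m+j-1)\int_0^\infty\!dk\,\frac{\varpi_j(k)}{\mathcal E}\Big[e^{-(t-u_r)\mathcal E}\,\mathsf Z\cdots\mathsf Z\,e^{-(u_2-u_1)\mathcal E}\,\mathsf Z\,e^{-u_1\mathcal E}\Big], \tag{26}$$
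*where the integrand is evaluated at $\mu=ik$ and*
$$\varpi_j(k)=\frac{2k\sinh\pi k}{\pi\,\Gamma(j)}\,\big|\Gamma(j-\tfrac12+ik)\big|^2.$$

For $r=0$ the square bracket is $e^{-t\mathcal E}$. Combining the terms $m$ and $1-m$ then gives the moments of the distribution found in Ref. [3].

*Proof.* The process $w$ has generator $\mathcal G=w^2(\partial_w^2-\partial_w)$. With $K_\mu$ the Macdonald function,
$$\phi_\mu(w)=(w/\pi)^{1/2}e^{w/2}K_\mu(w/2)$$
satisfies $\mathcal G\phi_\mu=(\mu^2-\frac14)\phi_\mu$ and $\phi_\mu(\infty)=1$. The transition density of $w$ over a time $u$, with respect to the measure $e^{-w'}w'^{-2}dw'$, is known to be [19]
$$\frac2\pi\int_0^\infty k\sinh(\pi k)\,e^{-(k^2+1/4)u}\,\phi_{ik}(w)\,\phi_{ik}(w')\,dk. \tag{27}$$
For a polynomial $f$ with $f(0)=0$ it follows that $e^{u\mathcal G}f=\int_0^\infty\hat f(k)\,e^{-(k^2+1/4)u}\phi_{ik}\,dk$. Here $\hat f$ is linear in $f$, and the Mellin transform of $e^{-x}K_{ik}(x)$ gives $\widehat{w^j}=\varpi_j$. The Laplace integral for $K_\mu$ gives $|\phi_{ik}|+|w\partial_w\phi_{ik}|\le(k+2)e^{\pi k/2}$, which justifies the interchanges of $k$-integrals and averages below.

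By Eq. (6), the drift of $F_n^T\psi(w)$ for a vector function $\psi$ is $F_n^T\mathcal H_n\psi$, where $\mathcal H_n=\mathcal G+wS_o+M_n$. This operator factorizes. For $m=\pm n$ and $\varepsilon={\rm sgn}\,m$, define
$$\begin{aligned}\mathcal D_mf&=\big((m-w\partial_w+w)f,\ \ \varepsilon(m-w\partial_w)f\big),\\ \mathcal D_m^*\psi&=(m-1+w\partial_w)(\psi_1+\varepsilon\psi_2)-\varepsilon w\psi_2 .\end{aligned} \tag{28}$$
Then
$$\mathcal H_n\mathcal D_m=\mathcal D_m\,[\mathcal G-m(m-1)],\qquad \mathcal H_n=-\tfrac12\sum_{m=\pm n}\mathcal D_m\mathcal D_m^*,\qquad w^{-1}\mathcal D_m\phi_\mu=\mathsf Z\,(\mathcal D_m\phi_\mu). \tag{29}$$
The first two identities are checked on powers of $w$. The third follows from the Bessel recurrences $w\partial_w\phi_\mu=(\frac12\pm\mu)\phi_\mu+\frac12w(\phi_\mu-\phi_{\mu\pm1})$.

Equation (6) implies that the components of $F_n$ satisfy $0\le q\le p\le Ye^{-n(n-1)u}$. Since $wY=e^{-X}$, the local martingales that follow are dominated by integrable variables. Put $\Psi_{m,\mu}(u)=F_{|m|}^T\mathcal D_m\phi_\mu(w_u)$. By Eq. (29), $e^{u\mathcal E}\Psi_{m,\mu}(u)$ is a martingale, which starts at $1$, and $Z_u\Psi(u)=\mathsf Z\Psi(u)$.

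We claim that for a polynomial vector $\psi$ with $\psi(0)=0$, and for $u<t$,
$${\rm E}\big[F_n(t)^T\psi(w_t)\,\big|\,\eta_{[0,u]}\big]=\sum_{m=\pm n}\int_0^\infty\frac{e^{-(t-u)\mathcal E}}{2\mathcal E}\;\widehat{\mathcal D_m^*\psi}(k)\;\Psi_{m,ik}(u)\,dk. \tag{30}$$
By the second identity (29), the $t$-derivative of the left side is the conditional mean of $-\frac12\sum_mF_n^T\mathcal D_mf_m$, with $f_m=\mathcal D_m^*\psi$. The function $e^{u\mathcal G}f_m(w)={\rm E}f_m\big(e^{-X_u}/(w^{-1}+Y_u)\big)$ is smooth, and it and its image under $w\partial_w$ are polynomially bounded. The first identity (29) and Itô's formula therefore turn this conditional mean into
$$-\tfrac12\sum_m e^{-m(m-1)(t-u)}\,F_n(u)^T\,\mathcal D_m\,e^{(t-u)\mathcal G}f_m(w_u),$$
which is the $t$-derivative of the right side of Eq. (30).

Both sides vanish as $t\to\infty$. For the left side, note that the Itô rules for $\Lambda$ give the familiar relation $\mathcal L\sum_j\tau_j=-(\sum_j\tau_j)^2$. Hence $\langle\mathcal T\rangle\le1/t$, and Theorem 1 implies ${\rm E}[w_t|F_n(t)|]\to0$. Higher powers of $w_t$ follow by the Cauchy–Schwarz inequality, because ${\rm E}[Y_tw_t^j]={\rm E}[e^{-X_t}w_t^{j-1}]$ is bounded for $t\ge1$. (Use $Z_t\ge\int_{t-1}^te^{X_t-X_u}du$ and ${\rm E}\,e^{-X_{t-1}}=1$.) This proves Eq. (30).

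By Theorem 1, the left side of Eq. (26) equals $\sum_n2n\,{\rm E}[Z_{u_1}\cdots Z_{u_r}F_n(t)^T\psi(w_t)]$ with $\psi=(w^j,0)$. For this vector $\mathcal D_m^*\psi=(m+j-1)w^j$. Apply Eq. (30) at $u=u_r$, and then use $Z\Psi=\mathsf Z\Psi$ and the martingale property in alternation. ∎

The mean profile is the case $r=j=1$. Then $\varpi_1=2k\tanh\pi k$, and the square bracket in Eq. (26) equals $e^{-t\mathcal E}R_m$, with
$$R_m=\kappa_+e^{(1+2\mu)u}+\kappa_-e^{(1-2\mu)u}-(\kappa_++\kappa_-)e^{-2mu}. \tag{31}$$
We join the first two terms into one integral over $k\in\mathbb R$, and substitute $s=\mu+\frac12$ and $y=u/t-\frac12$. Since $\kappa_+/\mathcal E=1/[4\mu(m^2-s^2)]$, the $u$-derivative of this part of the integrand is
$$m|m|\,\frac{s\cot\pi s}{m^2-s^2}\,e^{t(s^2+2sy-m^2+m)}.$$
It is regular for $|{\rm Re}\,s|<1$, so the contour can be moved to ${\rm Re}\,s=0$. The result is
$$\frac{d\langle I\rangle}{du}=\sum_{n=1}^\infty4n^2\int_0^\infty\!dk\,e^{-(n^2+k^2)t}\left[\frac{k\coth\pi k}{k^2+n^2}\sinh(nt)\cos(2kty)+\frac{n\,e^{-t/4}\,k\tanh(\pi k)\cosh(2nty)}{[k^2+(n-\frac12)^2][k^2+(n+\frac12)^2]}\right]. \tag{32}$$
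The position-dependent diffusion coefficient [9,10] is defined by Fick's law, $D(u)/D_0=\langle\mathcal T\rangle/(d\langle I\rangle/du)$. Equations (26) and (32) determine it at every length.

The localized limit is $t\to\infty$ at fixed $|y|<\frac12$. The first term of Eq. (32) with $n=1$ has a saddle point at $k=iy$, and all other terms are $O(e^{-t/4})$. Equation (26) gives $\langle\mathcal T\rangle\sim2\pi^{3/2}t^{-3/2}e^{-t/4}$. Therefore
$$\frac{D(u)}{D_0}\sim\frac{2\pi}t\,\frac{(1-y^2)\tan\pi y}y\;e^{-u(t-u)/t}. \tag{33}$$
The exponent is the one predicted by Tian, Cheung, and Zhang [10]. They also proposed that $D/D_0$ is a function of the single variable $u(t-u)/t$. This is not exact: the prefactor in Eq. (33), multiplied by that variable, equals $\pi^2/2$ at the center and tends to $3$ towards the ends.

We now turn from plane waves to eigenchannels. Let $I_j(u)$ be the intensity when the incident vector is the unit eigenvector of $[A(t)A(t)^\dagger]^{-1}$ with eigenvalue $\tau_j$. In terms of Legendre functions (with $P_{-n-1}=P_n$) define
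$$\mathcal J_m(k,c)=m^2P_{m-1}(c)\,P_{ik-1/2}(c)+(1-c^2)\,P'_{m-1}(c)\,P'_{ik-1/2}(c).$$

**Theorem 3.** *Let $\beta=2$ and $0<u<t$. As $N\to\infty$, the disorder average of the measure $N^{-1}\sum_jI_j(u)\,\delta_{\tau_j}$ converges weakly on $[0,1]$. On $(0,1]$ the limit has the density*
$$\varrho(\tau,u)=\frac2{\pi\tau}\sum_{m\ne0}(-1)^{m-1}\int_0^\infty\!dk\;k\sinh(\pi k)\;\mathcal J_m\!\left(k,\frac2\tau-1\right)\frac{e^{-t\mathcal E}}{\mathcal E}\,R_m, \tag{34}$$
*with $\mu=ik$. If $R_m$ is replaced by $1$, the same expression equals $\tau\rho(\tau)$, where $\rho$ is the limiting density of transmission eigenvalues.*

The formula for $\rho$ is known [4]. The ratio $\varrho/\rho$ is the mean profile of an eigenchannel with transmission $\tau$, divided by $N$.

*Proof.* Both $I$ and $\mathcal T$ are quadratic forms in the incident vector $e$. A complex Gaussian integral, split into radius and direction, gives the following identity of power series in $z-1$:
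$$\frac1N\sum_j\frac{I_j}{1+(z-1)\tau_j}=\frac{\chi(z)}{\chi(1)}\sum_{j\ge0}\frac{(1-z)^j}{j!}\,\frac{N(N+1)\cdots(N+j)}{N^{j+1}}\int I\,\mathcal T^j\,de .$$
Here $de$ is the uniform measure on the sphere and $\chi$ is taken at $u=t$. The first factor replaces the determinant in Eq. (10) by
$$\chi(z)=zf_++(1-z)f_-=\frac1N\sum_nn\,\mathcal F_n^T\,(P_{n-1}+P_n,\;P_{n-1}-P_n).$$
Each Taylor coefficient of $P_n$ at $z=1$ grows polynomially in $n$, so Eq. (23) permits the limit $N\to\infty$ in each order of $z-1$. All moments of the measure therefore converge, and on $[0,1]$ this implies weak convergence.

Order by order, the limit of the series is $\sum_n2n\,{\rm E}[Z_uF_n(t)^T\psi(w_t)]$, with $\psi=\frac12we^{(1-z)w}(P_{n-1}+P_n,P_{n-1}-P_n)$. For this vector
$$\mathcal D_m^*\psi=we^{(1-z)w}\left[mP_{m-1}-\tfrac12w\,(cP_{m-1}-P_m)\right].$$
The hypergeometric series of the Legendre function shows that the transform of $we^{(1-z)w}$ is $2k\tanh(\pi k)P_{ik-1/2}(c)$. Using Eq. (30) and $m(cP_{m-1}-P_m)=(1-c^2)P'_{m-1}$, we find that the limiting measure integrates $[1+(z-1)\tau]^{-1}$ to
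$$\sum_{m\ne0}{\rm sgn}(m)\int_0^\infty\!dk\;2k\tanh(\pi k)\,\mathcal J_m(k,c)\,\frac{e^{-t\mathcal E}}{\mathcal E}\,R_m . \tag{35}$$

The functions $\mathcal J_m$ and $R_m$ grow at most exponentially in $k$ and $|m|$. So expression (35) is analytic in the $c$-plane cut along $(-\infty,-1]$ and continuous up to both edges of the cut. At $c=-1$ it diverges at most logarithmically, which excludes an atom at $\tau=1$. For $c>1$ one has ${\rm Im}\,P_{ik-1/2}(-c-i0)=\cosh(\pi k)P_{ik-1/2}(c)$ and ${\rm sgn}(m)P_{m-1}(-c)=(-1)^{m-1}P_{m-1}(c)$. Stieltjes inversion now gives Eq. (34).

The same argument with $\mathcal T$ in place of $I$ removes the factor $Z_u$ and gives the statement about $\rho$. ∎

For the perfectly transmitted channel $\mathcal J_m(k,1)=m^2$, and the contour shift that led to Eq. (33) applies again. As $t\to\infty$ at fixed $|y|<\frac12$, one finds $\rho(1)\sim2\sqrt\pi\,t^{-3/2}e^{-t/4}$ and
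$$\frac{\varrho(1,u)}{\rho(1)}\sim\frac t{4\pi}\,\frac{\cos\pi y}{1-y^2}\;e^{u(t-u)/t}. \tag{36}$$
In the same normalization the diffusive result of Ref. [14] is $(t/\pi)\cos\pi y$. Localization thus turns the sinusoidal mean profile of an open channel into an exponentially high Gaussian peak of width $\sqrt{L\xi}$.

To summarize, the intensity inside a thick, non-absorbing DMPK waveguide is described at every length by one Brownian path with an explicit weight, joined by a hyperbolic Brownian loop when time-reversal symmetry is present. For broken time-reversal symmetry the average over paths has been reduced to one sum and one integral, for every intensity correlator and for the mean profile of every eigenchannel. We have not carried out the corresponding reduction for $\beta=1$, where Theorem 1 provides the starting point. Experiments that image the interior of a waveguide [6] could test these results, provided that absorption is weak.

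---

[1] Yu. L. Gazaryan, Sov. Phys. JETP **29**, 996 (1969).

[2] Th. M. Nieuwenhuizen and M. C. W. van Rossum, Phys. Rev. Lett. **74**, 2674 (1995); E. Kogan and M. Kaveh, Phys. Rev. B **52**, R3813 (1995).

[3] S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E **53**, R1344 (1996).

[4] B. Rejaei, Phys. Rev. B **53**, R13235 (1996). For the eigenvalue density see also K. Frahm, Phys. Rev. Lett. **74**, 4706 (1995).

[5] D. Wang and T. Wolfs, arXiv:2610.27532; P. Ghosal and G. Remy, arXiv:2611.15085.

[6] A. G. Yamilov *et al.*, Phys. Rev. Lett. **112**, 023904 (2014); R. Sarma *et al.*, arXiv:1405.6339.

[7] A. Yu. Zyuzin and B. Z. Spivak, Sov. Phys. JETP **66**, 560 (1987); R. Pnini and B. Shapiro, Phys. Rev. B **39**, 6986 (1989).

[8] A. D. Mirlin, R. Pnini, and B. Shapiro, Phys. Rev. E **57**, R6285 (1998).

[9] B. A. van Tiggelen, A. Lagendijk, and D. S. Wiersma, Phys. Rev. Lett. **84**, 4333 (2000).

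[10] C.-S. Tian, S.-K. Cheung, and Z.-Q. Zhang, Phys. Rev. Lett. **105**, 263905 (2010).

[11] P. Neupane and A. G. Yamilov, arXiv:1505.02133.

[12] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988). For the formulation as a stochastic differential equation see S. Bachmann and W. De Roeck, J. Stat. Phys. **139**, 541 (2010).

[13] M. Davy, Z. Shi, J. Park, C. Tian, and A. Z. Genack, Nat. Commun. **6**, 6893 (2015).

[14] D. Gaspard and A. Goetschy, arXiv:2609.39586.

[15] Y. V. Fyodorov and A. D. Mirlin, Int. J. Mod. Phys. B **8**, 3795 (1994).

[16] I. V. Kolokolov, Physica D **86**, 134 (1995); A. D. Mirlin, Phys. Rep. **326**, 259 (2000). A proof for one channel is given by B. Rifkind and B. Virág, Geom. Funct. Anal. **28**, 1394 (2018).

[17] P. W. Brouwer and K. Frahm, Phys. Rev. B **53**, 1490 (1996).

[18] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I* (Springer, Berlin, 2001), Theorem 8.1, for an observation without drift.

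[19] V. Linetsky, Oper. Res. **52**, 856 (2004). The expansion goes back to E. Wong, Proc. Symp. Appl. Math. **16**, 264 (1964).
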